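\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Relu}{\mathrm{ReLU}}
\newcommand{\dist}{\mathop{\rm dist}}
\newenvironment{Proof}[1][Proof]{\par\noindent{\bf #1:} }{\hfill$\Box$\par\medskip}

\title{A Width Threshold for Neural Network Approximation\\ of Refinable Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Refinable functions are approximated with exponential accuracy by deep ReLU networks that spend a bounded number of layers on each dyadic scale. The width of the known networks grows with the length $N$ of the mask. We determine, up to an additive absolute constant, how far this width can be reduced when every scale has to be available at some hidden layer. For every continuous scaling function with linearly independent shifts, $m$ scales of the periodized wavelet are produced to accuracy $2^{-\ell}$ with depth $O(m+\ell)$ at width $N+O(1)$, while width $N-2$ requires depth of order $m\ell$. For the first $n$ iterates of the cascade algorithm, the threshold is $2N+O(1)$, both for B-splines and for almost every mask. Above it linear depth suffices, and below it quadratic depth is necessary. The lower bounds are unconditional and allow arbitrary real weights. We also prove a converse: a periodic function whose dilates can be produced at a bounded cost per scale satisfies a piecewise refinement equation. In this sense, rough refinable functions are cheaper than every nonconstant analytic periodic function.
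\end{abstract}

\section{Introduction}

A basic task in Neural Network Approximation is to find out how wide and how deep a network must be in order to reproduce given functions to a given accuracy; see \cite{DHP} for a survey. In this paper, we prove lower bounds, together with matching constructions, for the networks associated with univariate refinable functions.

As in \cite{DHP}, $\Upsilon^{W,L}(\Relu;1,1)$ is the set of univariate outputs of fully connected ReLU networks of width $W$ and depth $L$, and CPwL stands for continuous piecewise linear. A mask $\bar c=(c_j)_{j=0}^N$ defines the operator
$$
Vg(x):=\sum_{j=0}^Nc_jg(2x-j),
$$
and $\phi$ is refinable if $V\phi=\phi$. Daubechies et al.\ \cite[Theorem 1.1]{D} proved that every CPwL function $g$ vanishing outside $[0,N]$ satisfies
\begin{equation}\label{source}
V^ng\in\Upsilon^{C',Cn}(\Relu;1,1),\qquad n\ge1,
\end{equation}
where $C,C'$ depend only on $N$ and the number of breakpoints of $g$. They deduced that refinable functions are approximated with exponential accuracy. Their width is of order $N^2$, and they remark that it could be made linear in $N$. The order of the depth in \eqref{source} is optimal \cite{LW}. Our concern is the width.

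We study networks that deliver all scales. Let $z_l(x)\in\R^W$, $1\le l\le L$, be the hidden layers of a network. A {\it readout} is a function $a\cdot z_l+b$, that is, an output of the network truncated at some layer. For a finite family $\mathcal F$ of functions on a compact interval $\Omega$, we denote by
$$
D_W(\mathcal F,\varepsilon)_p
$$
the least depth of a network of width $W$ such that each $f\in\mathcal F$ is within $\varepsilon$ of a readout in $L_p(\Omega)$. It is $\infty$ if there is no such network. The weights are arbitrary real numbers, the layers may all be different, and the functions may appear in any order.

Readouts arise in two familiar ways. One is passing from a level of a subdivision scheme to the next by appending layers. The other is summing an expansion, since one additional channel turns a list of readouts into any linear combination of them. Takagi series in \cite{DDFHP} and wavelet sums in \cite[\S5]{D} are formed in this way.

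We call a refinable function $\phi$ supported on $[0,N]$ {\it regular} if:
\begin{itemize}
\item[(R1)] $\phi$ is H\"older continuous with some exponent $\alpha>0$, and $\sum_k\phi(\cdot-k)=1$;
\item[(R2)] $\phi(t),\phi(t+1),\dots,\phi(t+N-1)$ are linearly independent on every subinterval of $[0,1]$.
\end{itemize}
These properties hold whenever $c_0c_N\ne0$ and $\phi$ is continuous, has integral one and has linearly independent integer shifts; see \cite{CDM,CH} for (R1) and \cite{LM,Me,Sun} for (R2). In particular, they hold for the continuous B-splines and Daubechies scaling functions. We put
$$
\theta(x):=\sum_{k\in\Z}(-1)^k\phi(x-k),\qquad \theta_j(x):=\theta(2^jx),\quad j\ge1.
$$
For the hat function, the $\theta_j$ are sawtooth functions. For an orthonormal $\phi$ with wavelet $\psi(x)=\sum_i(-1)^ic_{N-i}\phi(2x-i)$, they are the periodized wavelets $\theta_j(x)=\sum_k\psi(2^{j-1}x-k)$. Our main result is the following.

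\begin{theorem}\label{T:main}
There is an absolute constant $W_0$ such that for every regular $\phi$ with $N\ge3$ there is a constant $C$ with the following property. Let $\Omega=[0,1]$, $1\le p\le\infty$, and let $m,\ell\ge C$ be integers. Then $D_W:=D_W(\{\theta_1,\dots,\theta_m\},2^{-\ell})_p$ satisfies:
\begin{itemize}
\item[{\rm(i)}] $D_W\ge m\ell/C$ if $W\le N-2$;
\item[{\rm(ii)}] $D_W\le Cm\ell$ if $W\ge W_0$ and $\ell\le m\le2^\ell$;
\item[{\rm(iii)}] $D_W\le C(m+\ell)$ if $W\ge N+W_0$.
\end{itemize}
\end{theorem}

Thus a network of width $N+W_0$ pays for the accuracy once, and a network of width $N-2$ pays for it at every scale. When $m=\ell=n$, the depth has order $n^2$ throughout the range $W_0\le W\le N-2$, and it drops to order $n$ once a bounded number of channels is added beyond this range. When $\ell\asymp\log m$, the two orders are $m\log m$ and $m$. Since $N$ is arbitrary, such a gap occurs at every large width.

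The cascade iterates in \eqref{source} have a threshold too, at twice the width.

\begin{theorem}\label{T:iterates}
Let $\Omega=[0,N]$ and $D_W:=D_W(\{Vg,\dots,V^ng\},0)_\infty$. There are an absolute constant $W_0$ and a constant $C=C(N,g)$ such that the following holds for $n\ge C$.
\begin{itemize}
\item[{\rm(i)}] Let $N\ge4$ and let $g$ be the CPwL interpolant at the integers of the B-spline with knots $0,\dots,N$. For the B-spline mask, $D_W\ge n^2/C$ if $W\le2N-5$. The same is true for almost every mask in any affine space of masks that contains the B-spline mask.
\item[{\rm(ii)}] For this $g$ and the B-spline mask, $D_W\le Cn^2$ if $W\ge W_0$.
\item[{\rm(iii)}] For every mask and every CPwL $g$ supported on $[0,N]$, $D_W\le Cn$ if $W\ge2N+W_0$.
\end{itemize}
\end{theorem}

Finally, some form of refinability is necessary for a bounded cost per scale, at any width.

\begin{theorem}\label{T:converse}
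Let $f$ be continuous with period $2$, let $f_j(x):=f(2^jx)$, and let $\Omega=[0,1]$. Suppose that there are $W$ and $C$ such that for every $\varepsilon>0$,
$$
D_W(\{f_1,\dots,f_m\},\varepsilon)_1\le Cm\quad\text{for infinitely many }m.
$$
Then there are $q\le W+1$ distinct integers $n_i\ge0$ and finitely many equations
\begin{equation}\label{piecewise}
u_1f(2^{n_1}x)+\dots+u_qf(2^{n_q}x)=u_0,\qquad (u_1,\dots,u_q)\ne0,
\end{equation}
at least one of which holds at each $x\in\R$. In particular, if $f$ is real analytic, then it is constant.
\end{theorem}

These lower bounds concern families of functions. We do not prove a superlinear bound for a single function. Indeed, a single B-spline iterate has a network of absolute width and depth $O(n)$ (see Section \ref{S:iterates}), and we do not know whether this is so for every mask.

The work that followed \cite{D} has mostly extended the upper bound \eqref{source}: to vector masks \cite{BG1}, to bounded weights \cite{G1}, to nonstationary masks \cite{LW} and to general lattices \cite{BG2,G2}. The closest to our question is \cite{G2}, which compares the storage used by several specific constructions and brings the stored vector down to $N$ entries, not counting the nodes that update it. The depth lower bounds in this literature count breakpoints. Such a count cannot give more than linear depth, and it hardly distinguishes width $N-2$ from width $N+W_0$. To our knowledge, the bounds above are the first for refinable functions that are superlinear in the number of scales. In a general setting, Vardi, Yehudai and Shamir \cite{VYS} simulate wide networks by narrow ones, and lose a factor equal to the number of bits carried. Theorem \ref{T:main} shows that a factor $\log(1/\varepsilon)$ cannot be avoided by a simulation that reproduces the hidden nodes to accuracy $\varepsilon$.

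Our lower bounds cut the network into short stages, each with many readouts. This is the method of Borodin and Cook \cite{BC} for time-space tradeoffs. Their count of memory states is not available here, because one real node can store any number of bits, and we replace it by a covering with affine subspaces. Section \ref{S:prelim} collects the tools, and Section \ref{S:main} proves Theorem \ref{T:main}. Theorems \ref{T:iterates} and \ref{T:converse} are proved in Sections \ref{S:iterates} and \ref{S:converse}.

\section{Preliminaries}\label{S:prelim}

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure. In this section and the next, $\phi$ is regular, $N\ge3$, and $C$ denotes constants depending only on $\phi$, which may change from line to line.

\subsection{The cascade algorithm}

For $x\in[0,1)$, let $B_j=B_j(x)$ be its binary digits and let $R^jx$ be the fractional part of $2^jx$. Put $\Phi(t):=(\phi(t),\dots,\phi(t+N-1))^T$. As in \cite{DL,D}, the refinement equation reads
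$$
\Phi\Big(\frac{t+b}2\Big)=T_b\Phi(t),\qquad t\in[0,1],\quad b\in\{0,1\},
$$
where $T_b:=(c_{2i-j-1+b})_{i,j=1}^N$. For a binary word $w=b_1\dots b_s$, we write $T_w:=T_{b_1}\cdots T_{b_s}$.

By (R2), both $T_b$ are invertible. We fix $K\ge2$ with $\|T_b^{-1}\|\le K$ for $b=0,1$. Each $T_w$ maps the range of $\Phi$ into itself, and this range is bounded and spans $\R^N$. Hence
\begin{equation}\label{bounded}
\|T_w\|\le C\quad\text{for all words }w.
\end{equation}
Let ${\bf e}:=(1,1,\dots,1)^T$ and $d:=(1,-1,1,\dots)^T$ in $\R^N$. Then ${\bf e}^T\Phi=1$, and $\theta(k+t)=(-1)^kd^T\Phi(t)$ for $k\in\Z$, $t\in[0,1]$. Therefore,
\begin{equation}\label{cascade}
\theta_j(x)=(-1)^{B_j}d^TT_{B_{j+1}}\cdots T_{B_J}\Phi(R^Jx),\qquad 1\le j\le J.
\end{equation}
For an arbitrary mask and any $g$, we shall also use the expansion
\begin{equation}\label{subdivision}
V^ng(x)=\sum_{k\in\Z}a^n_kg(2^nx-k),\qquad a^{n+1}_k=\sum_lc_{k-2l}a^n_l,
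\end{equation}
where $a_0^0=1$ and $a_k^0=0$ for $k\ne0$.

\subsection{Channels and programs}\label{SS:programs}

On a compact interval, a node can bypass the ReLU: we add a large bias and remove it in the next layer. We may therefore describe a network by channels that hold real-valued functions, and we may pause a part of it by copying its channels forward.

The discrete parts of our constructions are described as programs. A {\it program} is a fixed list of instructions acting on finitely many real registers. Initially, the first register holds an integer $k\in\{0,\dots,2^J\}$ and the others hold zero. An instruction overwrites one register with $\Lambda$ or $\Lambda_+$, where $\Lambda$ is an affine function of the registers. The following standard operations (compare \cite{BMM,VYS}) need only an absolute number of auxiliary registers.

\medskip\noindent{\bf Comparisons and gates.} There are finitely many inputs, so a register $v$ takes finitely many values. Hence the indicator of $v\ge a$ equals $\delta^{-1}\big((v-a+\delta)_+-(v-a)_+\big)$ for small $\delta>0$. If $b$ is a bit and $|v|\le\Gamma$, then $bv=(v+2\Gamma b-\Gamma)_+-\Gamma b$.

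\medskip\noindent{\bf Digits and stacks.} The leading base $M$ digit of an integer in $[0,M^i)$ is found and removed with $M-1$ comparisons, and a new leading digit is attached with one instruction. So a register can serve as a stack. Taking $M=2$, we see that the integer part of a number in $[-2^\beta,2^\beta]$, and the product of two integers in this range, cost $O(\beta)$ instructions.

\medskip\noindent{\bf Packed vectors.} A vector $v\in\Z^N$ with $|v_i|<2^\beta$ is stored in one register by concatenating the binary digits of the numbers $v_i+2^\beta$. A real linear functional of $v$ is an affine function of these digits. It can therefore be accumulated in $O(N\beta)$ instructions, while the digits are removed from a copy of the register.

\section{Proof of the main theorem}\label{S:main}

The first three subsections prepare the lower bound, and the next two prepare the constructions.

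\subsection{Nearby readouts satisfy linear relations}

By a hyperplane we always mean an affine hyperplane.

\begin{lemma}\label{L:cover}
Suppose that we are given $m\ge Q$ readouts of a network of width $W$ and depth $L$. Then $Q$ of them have the following property. If $S_1,\dots,S_q$ are any $q>W$ of these $Q$ readouts, then the range of $(S_1,\dots,S_q)$ is covered by at most $2^{2QWL/m}$ hyperplanes of $\R^q$.
\end{lemma}
\begin{Proof}
Order the readouts by their layers and form $\lfloor m/Q\rfloor\ge m/(2Q)$ disjoint groups of $Q$ consecutive ones. One group is read from layers $l,\dots,l+\Delta$ with $\Delta\le2QL/m$. The nodes in layers $l+1,\dots,l+\Delta$ have at most $2^{W\Delta}$ activation patterns. On the set of $x$ with a given pattern, $(S_1,\dots,S_q)$ is a fixed affine function of $z_l(x)\in\R^W$. Its values there lie in an affine subspace of dimension at most $W<q$.
\end{Proof}

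\subsection{Two properties of the cascade matrices}

\begin{lemma}\label{L:small}
There is a $\gamma>0$ such that for all $u\in\R^N\setminus\{0\}$ and $\delta>0$,
$$
\big|\{t\in[0,1]:\ |u^T\Phi(t)|\le\delta|u|\}\big|\le C\delta^\gamma.
$$
\end{lemma}
\begin{Proof}
By (R2), there is a $\kappa>0$ with $\|v^T\Phi\|_{C[0,1]}\ge2\kappa|v|$ for all $v$. Since $\Phi$ is uniformly continuous, there is an $s\ge1$, independent of $v$, such that $|v^T\Phi|\ge\kappa|v|$ on some dyadic interval of length $2^{-s}$.

Let $E_r$ be the set where $|u^T\Phi|<\kappa K^{-rs}|u|$. On a dyadic interval of length $2^{-is}$, $0\le i<r$, we have $u^T\Phi(t)=v^T\Phi(R^{is}t)$, where $v^T=u^TT_w$ for a word $w$ of length $is$. Since $|v|\ge K^{-is}|u|$, this interval contains a dyadic interval of length $2^{-(i+1)s}$ that misses $E_r$. It follows that $|E_r|\le(1-2^{-s})^r$ for every $r$, which gives the lemma.
\end{Proof}

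\begin{lemma}\label{L:span}
There is an integer $\lambda\ge1$ such that the rows $d^TT_w$, with $w$ of length $\lambda$, span $\R^N$. Hence for each $v\in\R^N$, one of these words satisfies $|d^TT_wv|\ge|v|/C$.
\end{lemma}
\begin{Proof}
We have $\theta(x)=\sum_kd^s_k\phi(2^sx-k)$, where $d_k^0:=(-1)^k$ and $d_k^{s+1}:=\sum_lc_{k-2l}d_l^s$. Comparing with $\theta=d^T\Phi$ on the dyadic subintervals of $[0,1]$, and using (R2), we see that the rows $d^TT_w$ with $w$ of length $s$ are
\begin{equation}\label{windows}
(d^s_k,d^s_{k-1},\dots,d^s_{k-N+1}),\qquad 0\le k<2^s.
\end{equation}
Let $c(z):=\sum_jc_jz^j$. For $\omega\ne0$,
$$
\sum_lc_{k-2l}\,\omega^l=\frac12\sum_{\zeta^2=\omega}c(1/\zeta)\,\zeta^k.
$$
By induction, $d^s_k=\sum_{\zeta\in Z_s}b_\zeta\zeta^k$ with all $b_\zeta\ne0$, where
$$
Z_0:=\{-1\},\qquad Z_{s+1}:=\{\zeta:\ \zeta^2\in Z_s,\ c(1/\zeta)\ne0\}.
$$
No $Z_s$ is empty, because $\theta\ne0$. The elements of $Z_s$ are roots of unity of order exactly $2^{s+1}$, and $c$ has finitely many zeros. Therefore $\#Z_{s+1}=2\,\#Z_s$ for large $s$, and we can choose $\lambda$ with $\#Z_\lambda\ge N$.

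Suppose that $v=(v_0,\dots,v_{N-1})^T$ is annihilated by the rows \eqref{windows} with $s=\lambda$, and put $v(z):=\sum_iv_iz^i$. Then $\sum_{\zeta\in Z_\lambda}b_\zeta v(1/\zeta)\zeta^k=0$ for $0\le k<2^\lambda$. Since $\#Z_\lambda\le2^\lambda$, this Vandermonde system gives $v(1/\zeta)=0$ for all $\zeta\in Z_\lambda$. A polynomial of degree less than $N$ with $N$ zeros vanishes, and so $v=0$.
\end{Proof}

\subsection{The dilates are not close to a few hyperplanes}

The network decides which scales are read out close together. We therefore need an estimate that is uniform over all sets of scales.

\begin{theorem}\label{T:many}
Let $\mathcal J$ be any set of $Q:=\lambda N^2$ positive integers, and suppose that $\|S_j-\theta_j\|_{L_1[0,1]}\le2^{-\ell}$ for $j\in\mathcal J$. Put $q:=N-1$. Then there are distinct $j_1,\dots,j_q\in\mathcal J$ such that at least $2^{\ell/C}/C$ hyperplanes of $\R^q$ are needed to cover the range of $S:=(S_{j_1},\dots,S_{j_q})$.
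\end{theorem}
\begin{Proof}
Define $\eta>0$ by $(2K^N)^\eta=\sqrt2$, and let $G:=\lceil\eta\ell\rceil$. We keep every $\lambda$-th element of $\mathcal J$ and divide these $N^2$ numbers into $N$ consecutive blocks of size $N$. Either some block has diameter at most $G$, or the first elements of the blocks are more than $G$ apart.

\medskip\noindent{\bf Case 1: there are $j_1>\dots>j_q$ in $\mathcal J$ with gaps at least $\lambda$ and $j_1-j_q\le G$.}
Put $J:=j_0:=j_1+\lambda$. We prescribe the digits $B_{j_q},\dots,B_J$, from right to left, so that the rows
$$
\rho_0:={\bf e}^T,\qquad \rho_i:=d^TT_{B_{j_i+1}}\cdots T_{B_J},\quad i=1,\dots,q,
$$
are quantitatively independent. Suppose that the digits with indices in $(j_{i-1},J]$ have been chosen, so that $\rho_0,\dots,\rho_{i-1}$ are known. Since $i<N$, these rows annihilate some unit vector $v$. We set the digits with indices in $(j_i+\lambda,j_{i-1}]$ to zero. The vector $T_{B_{j_i+\lambda+1}}\cdots T_{B_J}v$ involves $j_1-j_i\le G$ matrices, and so has norm at least $K^{-G}$. By Lemma \ref{L:span}, we can choose $B_{j_i+1},\dots,B_{j_i+\lambda}$ so that $|\rho_iv|\ge K^{-G}/C$. This is a lower bound for the distance from $\rho_i$ to the span of the earlier rows. At the end, we set $B_{j_q}:=0$.

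Let $A$ be the $N\times N$ matrix with rows $\rho_0$ and $(-1)^{B_{j_i}}\rho_i$, $1\le i\le q$. Then $|\det A|\ge K^{-NG}/C$, and $\|A\|\le C$ by \eqref{bounded}. Thus
\begin{equation}\label{inverse}
\|A^{-1}\|\le CK^{NG}.
\end{equation}
Let $X$ be the set of $x\in[0,1)$ with the prescribed digits. Then $|X|\ge2^{-G-\lambda-1}$, and $t:=R^Jx$ is uniformly distributed on $[0,1]$ when $x$ is uniformly distributed on $X$. Writing $\Theta:=(\theta_{j_1},\dots,\theta_{j_q})$, we have $(1,\Theta(x))^T=A\Phi(t)$ on $X$, by \eqref{cascade}. By Markov's inequality, $|S-\Theta|\le C2^{G-\ell}$ on a set $X'\subset X$ with $|X'|\ge|X|/2$.

Consider a hyperplane $\{y:\ u_0+\sum_iu_iy_i=0\}$, with $u=(u_0,\dots,u_q)^T$ of norm one. If $x\in X'$ and $S(x)$ lies in it, then by \eqref{inverse} and the choice of $G$,
$$
|u^TA\Phi(t)|\le C2^{G-\ell}\le C(2K^N)^G2^{-\ell}|A^Tu|\le C2^{-\ell/2}|A^Tu|.
$$
By Lemma \ref{L:small}, these $x$ form a set of measure at most $C2^{-\gamma\ell/2}|X|$. So at least $2^{\gamma\ell/2}/C$ hyperplanes are needed to cover $S(X')$.

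\medskip\noindent{\bf Case 2: there are $j_1,\dots,j_q$ in $\mathcal J$ that are more than $G$ apart.}
Let $x,\xi_1,\dots,\xi_q$ be independent and uniformly distributed on $[0,1]$, and put
\begin{equation}\label{coupling}
y_i:=\sum_{s=0}^GB_{j_i+s}(x)2^{-s}+2^{-G}\xi_i.
\end{equation}
The blocks of digits used here are disjoint. Hence the $y_i$ are independent and uniformly distributed on $[0,2]$. Moreover, $y_i$ is within $2^{-G}$ of $2^{j_i}x$ modulo $2$. By (R1) and Markov's inequality, the vector $Y:=(\theta(y_1),\dots,\theta(y_q))$ satisfies
$$
|S(x)-Y|\le\delta:=C(2^{-\ell}+2^{-\alpha G})
$$
with probability at least $1/2$.

Given a hyperplane, choose a coordinate $i$ in which its unit normal has modulus at least $N^{-1/2}$, and condition on all $y_{i'}$ with $i'\ne i$. If $Y$ is within $\delta$ of the hyperplane, then $|\theta(y_i)-a|\le\sqrt N\delta$ for a fixed number $a$. On each half of $[0,2]$, the function $\theta-a$ has the form $(\pm d-a{\bf e})^T\Phi$, and $|\pm d-a{\bf e}|\ge1$. By Lemma \ref{L:small}, this event has probability at most $C\delta^\gamma$. So at least $\delta^{-\gamma}/C\ge2^{\ell/C}/C$ hyperplanes are needed.
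\end{Proof}

\subsection{From programs to networks}

A program is only defined at integers. The next lemma extends it to the whole interval, with no exceptional set. It combines the splitting into subgrids of \cite{Y} with the idea, from \cite{D}, of carrying a factor that vanishes where the digits change. In this subsection, $C_0$ is an absolute constant, and from now on $H(y):=(1-|y|)_+$.

\begin{lemma}\label{L:program}
Let a program have $r$ registers, $T$ instructions and inputs $0,\dots,2^J$, where $J\ge1$. Let $v^i(k)\in\R^r$ be its registers after $i$ instructions. There is a network on $[0,2^J]$, of width $2r+C_0$ and depth $T+C_0J$, in which the CPwL interpolants of $v^1,\dots,v^T$ at the integers are read out from successive layers.
\end{lemma}
\begin{Proof}
Given $y$, let $k_0$ and $k_1$ be the even and the odd endpoint of an interval $[k,k+1]\subset[0,2^J]$ containing $y$, and let $h_\epsilon:=H(y-k_\epsilon)$. The interpolant of $v^i$ is $h_0v^i(k_0)+h_1v^i(k_1)$. We keep $h_\epsilon$ and $h_\epsilon v^i(k_\epsilon)$, $\epsilon=0,1$, in $2r+2$ channels. Since
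$$
h\,(a\cdot v+b)_+=\big(a\cdot(hv)+bh\big)_+,\qquad h\ge0,
$$
and likewise without the positive part, one layer carries out one instruction on both copies.

It remains to produce the initial values $h_\epsilon$ and $h_\epsilon k_\epsilon$. Take $g(t):=H(2t-1)$. In \eqref{subdivision}, for $0\le k<2^J$, the mask $(1,1)$ gives $a_k^J=1$ and the mask $(1,2,1)$ gives $a_k^J=k+1$. Hence $V^Jg(2^{-J-1}y)$ equals $h_1$ for the first mask and $h_1(k_1+1)/2$ for the second. By \eqref{source}, both are computed with absolute width and depth $O(J)$. Finally, $h_0=1-h_1$ and $h_0k_0=y-h_1k_1$.
\end{Proof}

\subsection{Computing matrix products in place}

To apply one of several matrices to a vector, one usually computes all the candidates and then selects. This multiplies the width by a constant, which we cannot afford. The following lemma needs one extra channel, and may be useful elsewhere.

\begin{lemma}\label{L:place}
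Let $z:\Omega\to\R^M$ and $\delta_1,\dots,\delta_s:\Omega\to[0,\infty)$ be CPwL, and suppose that at each point of $\Omega$ some $\delta_\rho$ vanishes. Suppose that $z$ occupies $M$ channels, and that another part of the network supplies $\delta_1,\dots,\delta_s$ in turn, $M$ times over. Then each of the following takes one further channel and $O(Ms)$ further layers.
\begin{itemize}
\item[{\rm(i)}] Computing, while keeping $z$, a CPwL function $u$ for which there are vectors $a_\rho$ such that $u=a_\rho\cdot z$ wherever $\delta_\rho=0$. This uses each $\delta_\rho$ once and takes $O(s)$ layers.
\item[{\rm(ii)}] Replacing $z$ by a CPwL function $\tilde z$ for which there are $M\times M$ matrices $A_\rho$ such that $\tilde z=A_\rho z$ wherever $\delta_\rho=0$.
\end{itemize}
\end{lemma}
\begin{Proof}
For (i), take a finite partition of $\Omega$ into intervals on which all the functions are linear. If $\Gamma$ is large, then $|u-a_\rho\cdot z|\le\Gamma\delta_\rho$ holds at the partition points, and hence everywhere. Therefore
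$$
u=\max_{1\le\rho\le s}\,(a_\rho\cdot z-\Gamma\delta_\rho).
$$
The extra channel holds the running maximum $\mu$, which we update by $\max\{\mu,\Lambda\}=(\mu-\Lambda)_++\Lambda$.

For (ii), note that if $i\le\mathop{\rm rank}A_\rho$, then the leading $i\times i$ minor of $PA_\rho P'$ is a nonzero polynomial in the entries of $P$ and $P'$. We choose invertible $P,P'$ for which none of these finitely many minors vanishes. Invertible linear changes of $z$ and $\tilde z$ cost no width, so we may assume that the $A_\rho$ themselves have this property.

For $0\le i<M$, row $i+1$ of $A_\rho$ then lies in the span of its first $i$ rows and the last $M-i$ rows of the identity matrix. Indeed, if $i\le\mathop{\rm rank}A_\rho$, these $M$ rows form a basis. Otherwise the first $i$ rows already span the row space of $A_\rho$. Thus, wherever $\delta_\rho=0$, the function $\tilde z_{i+1}$ is a fixed linear function of
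$$
(\tilde z_1,\dots,\tilde z_i,z_{i+1},\dots,z_M).
$$
We compute it from this vector by (i), and write it over $z_{i+1}$. After $M$ steps, the channels hold $\tilde z$.
\end{Proof}

\subsection{Proof of Theorem \ref{T:main}}

\begin{Proof}[Proof of (i)]
Suppose that a network of width $W\le N-2$ and depth $L$ has readouts within $2^{-\ell}$ of $\theta_1,\dots,\theta_m$ in $L_p$, and hence in $L_1$. We apply Lemma \ref{L:cover} with $Q=\lambda N^2$, and then Theorem \ref{T:many} to the $Q$ scales that it selects. Since $q=N-1>W$, we obtain
$$
2QWL/m\ge\ell/C-C.
$$
For large $\ell$, this gives $L\ge m\ell/C$.
\end{Proof}

For the upper bounds, let $I$ denote CPwL interpolation at the points $2^{-J}k$. By (R1), we can choose $J$ with $m<J\le m+C\ell$ such that
\begin{equation}\label{interp}
\|\theta_j-I\theta_j\|_{C[0,1]}\le2^{-\ell-1},\qquad 1\le j\le m.
\end{equation}
We use Lemma \ref{L:program} in the variable $y=2^Jx$.

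\medskip
\begin{Proof}[Proof of (ii)]
We describe a program that computes the $\theta_j(x)$ approximately at $x=2^{-J}k$. By periodicity, it may replace $k=2^J$ by $0$. It pushes $B_1,\dots,B_J$ on a stack, pops them in reverse order, and computes the packed integer vectors
$$
v_J:=\lfloor2^\beta\Phi(0)\rfloor,\qquad v_{j-1}:=\lfloor T_{B_j}v_j\rfloor,
$$
one coordinate at a time. By \eqref{bounded}, the rounding errors add up to $|v_j-2^\beta\Phi(R^jx)|\le CJ$. For a suitable integer $\beta\le\ell+\log_2J+C$, the number $(-1)^{B_j}2^{-\beta}d^Tv_j$ is therefore within $2^{-\ell-1}$ of $\theta_j(x)$. The program writes it into a register at step $j$.

By \S\ref{SS:programs}, this takes an absolute number of registers and $CJ\beta$ instructions. Since $\ell\le m\le2^\ell$, we have $J\le Cm$ and $\beta\le C\ell$. Lemma \ref{L:program} and \eqref{interp} complete the proof.
\end{Proof}

\begin{Proof}[Proof of (iii)]
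As in \cite{G2}, we store the shifts of $\phi$ in a periodized vector and run through the scales from fine to coarse. Let $M$ be the even number in $\{N+7,N+8\}$, and define $P^j(x)\in\R^M$ by
$$
P^j_r(x):=\sum_{k\equiv r\ ({\rm mod}\ M)}\phi(2^jx-k),\qquad r=0,\dots,M-1.
$$
Let $\kappa\in\Z$. On the interval $|2^jx-\kappa|\le2$, the function $\phi(2^{j+1}x-l)$ vanishes unless $2\kappa-4-N<l<2\kappa+4$. These $N+7$ values of $l$ are distinct modulo $M$, so on this interval each of the corresponding functions is a coordinate of $P^{j+1}$. By the refinement equation and periodicity, there are matrices $A_0,\dots,A_{M-1}$ such that
\begin{equation}\label{local}
P^j(x)=A_\rho P^{j+1}(x)\quad\text{whenever }|2^jx-\kappa|\le2\text{ for some }\kappa\equiv\rho\ ({\rm mod}\ M).
\end{equation}
Put $z^j:=IP^j$. Then $I\theta_j=\sum_r(-1)^rz^j_r$. In view of \eqref{interp}, it suffices to produce $z^J,z^{J-1},\dots,z^1$ in the same $M$ channels.

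Let $\kappa_j(k)$ be the residue of $\lfloor2^{j-J}k\rfloor$ modulo $M$. A program obtains $\kappa_{j+1}$ from $\kappa_j$ and the next binary digit of $k$, pushes these residues on a stack, and pops them in the order $j=J,\dots,1$. For each $j$, it lists the indicators of $\kappa_j(k)=\rho$, $\rho=0,\dots,M-1$, and repeats this list $M$ times. It uses an absolute number of registers and $CJ$ instructions. By Lemma \ref{L:program}, a network of absolute width and depth $CJ$ supplies the interpolants $\chi^j_\rho(x)$ of these indicators, in the same order.

The value $P^J(2^{-J}k)$ depends only on $\kappa_J(k)$. So $z^J=\sum_\rho\chi^J_\rho v_\rho$ for fixed vectors $v_\rho$, and this sum can be accumulated in the $M$ channels.

Now let $j<J$ and put $\delta_\rho:=(1-2\chi^j_\rho)_+$. At each $x$, the grid point nearest to $x$ gives a $\rho$ with $\chi^j_\rho(x)\ge1/2$, that is, with $\delta_\rho(x)=0$. Conversely, if $\delta_\rho(x)=0$, then $x$ lies in a grid interval with an endpoint $2^{-J}k$ for which $\kappa_j(k)=\rho$. Both endpoints of this interval satisfy the condition in \eqref{local} with $\kappa=\lfloor2^{j-J}k\rfloor$. Hence $z^j(x)=A_\rho z^{j+1}(x)$. Lemma \ref{L:place}(ii) now replaces $z^{j+1}$ by $z^j$ in $O(M^2)$ layers.

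The total width is $M$ plus an absolute constant, and the depth is at most $CJ\le C(m+\ell)$.
\end{Proof}

\begin{remark}
For fixed $W$, the order $m$ in {\rm(iii)} is optimal. If $i<j$, a shift by $2^{-i}$ changes the sign of $\theta_i$ and preserves $\theta_j$. So the $\theta_j$ are orthogonal. Being uniformly bounded with equal norms, they are separated in $L_1$. The readouts of one layer form a space of dimension at most $W+1$, so by comparing volumes, for large $\ell$ one layer serves at most $C^{W+1}$ of them.
\end{remark}

\section{The iterates of the cascade algorithm}\label{S:iterates}

In this section, we prove Theorem \ref{T:iterates}. The threshold doubles because the network has to carry both the local coefficients $a^n_k$ and their products with the position of $x$ in its dyadic interval. The next lemma expresses this for B-splines.

Let $r:=N-1\ge3$ and $\pi_i(k):=k^i/i!$. For $h>0$, let $\Lambda_h(k,y)$ be the value at $y$ of the linear function that interpolates $\pi_r$ at $k\pm h/2$. It is a polynomial in $(k,y)$, and Taylor's formula gives
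\begin{equation}\label{secant}
\Lambda_h=(1-r)\pi_r+y\pi_{r-1}+\frac{h^2}{24}\big((5-r)\pi_{r-2}+y\pi_{r-3}\big)+\cdots,
\end{equation}
where the omitted terms have degree at most $r-4$ in $k$. Let $\partial:=\partial/\partial k$, and let $U_h$ be the span of $\Lambda_h,\partial\Lambda_h,\dots,\partial^r\Lambda_h$. These polynomials have degrees $r,r-1,\dots,0$ in $k$, so $\dim U_h=N$. By Taylor's formula and the Vandermonde determinant, any $N$ distinct translates $\Lambda_h(k+s,y)$ span $U_h$.

\begin{lemma}\label{L:secants}
If $h\ne h'$, then $\dim(U_h+U_{h'})\ge2N-3$.
\end{lemma}
\begin{Proof}
Suppose that $U_h\cap U_{h'}$ has dimension at least $4$. Then it contains an element of degree at least $3$ in $k$. Being closed under $\partial$, it contains elements of degrees $0,1,2,3$, and so it contains all elements of degree at most $3$ of both spaces. By \eqref{secant}, it therefore contains
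$$
\partial^{r-3}(\Lambda_h-\Lambda_{h'})=\frac{h^2-h'^2}{24}\big((5-r)k+y\big).
$$
But the elements of $U_h$ of degree at most $1$ in $k$ are spanned by $1$ and $(1-r)k+y$. This contradiction shows that the intersection has dimension at most $3$.
\end{Proof}

\begin{Proof}[Proof of Theorem \ref{T:iterates}(i)]
We start with the B-spline mask. By \eqref{subdivision}, $V^jg$ is the CPwL interpolant of the B-spline on $2^{-j}\Z$, and the B-spline equals $\pi_r$ on $[0,1]$. Let $\nu:=\lfloor n/2\rfloor$. Write $x=2^{-\nu}y$ and $y=k+t$, where $0\le k<2^\nu$ is an integer and $t\in[0,1]$. For $j>\nu$,
\begin{equation}\label{iterate}
V^jg(x)=2^{-\nu r}\Lambda_h(k+s,y),\qquad h=2^{\nu-j},
\end{equation}
where $s$ is the midpoint of a dyadic interval of length $h$ in $[0,1]$ that contains $t$.

Suppose that a network of width $W\le2N-5$ and depth $L$ has all the iterates as readouts. We apply Lemma \ref{L:cover} with $Q=4N^2$ to the levels $\nu<j\le n$. Of the selected levels, taken in increasing order, we keep the $N$-th, the $2N$-th, and so on.

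Going through these $4N$ levels, we choose nested dyadic intervals for $t$ and build a space $U$ of polynomials, starting from the constants. At each level there are at least $2^N\ge N$ choices of $s$, and the corresponding polynomials \eqref{iterate} span $U_h$. If $U_h\not\subset U$, we choose one that lies outside $U$ and add it to $U$. Otherwise we choose $s$ arbitrarily. By Lemma \ref{L:secants}, as long as $\dim U<2N-3$, at least one of any two successive levels enlarges $U$.

We thus obtain $q:=2N-4$ iterates and a dyadic interval $E\subset[0,1]$ with the following property. On the $2^\nu$ cells $2^{-\nu}(k+E)$, these iterates are given by $q$ polynomials in $(k,y)$ which, together with $1$, are linearly independent.

A hyperplane of $\R^q$ therefore corresponds to a nonzero polynomial $a(k)+yb(k)$ of degree at most $r$ in $k$. Such a polynomial vanishes identically in $y$ for at most $r$ values of $k$. Hence
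\begin{equation}\label{general}
\text{no hyperplane contains the images of $N$ of the cells.}
\end{equation}
The image of a cell is a segment, and a segment that is covered by finitely many hyperplanes lies in one of them. Since $q>W$, Lemma \ref{L:cover} gives
$$
2^{2QWL/(n-\nu)}\ge2^\nu/r.
$$
For large $n$, this is $L\ge n^2/C$.

Now keep $g$ fixed and let the mask vary. The $q$ iterates remain linear on the cells. Property \eqref{general} says that for any $N$ cells, the matrix of the values of $1$ and of these iterates at the $2N$ endpoints has rank $q+1$. Its entries are polynomials in the mask, and one of its maximal minors is nonzero at the B-spline mask. As $n$, the selected levels and the cells vary, we get countably many such minors. In an affine space of masks containing the B-spline mask, they are all nonzero outside a null set, and there the same proof applies.
\end{Proof}

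\begin{Proof}[Proof of Theorem \ref{T:iterates}(ii)]
For $j\le n$, the function $V^jg$ equals its interpolant on $2^{-n}\Z$. Its value at $2^{-n}k$ is a convex combination of two values on $2^{-j}\Z$ of the B-spline
$$
\frac1{r!}\sum_{i=0}^N(-1)^i\binom Ni(x-i)_+^r.
$$
Up to a fixed scale factor, this value is accumulated using $O(N^2)$ integer parts, positive parts and products of numbers with $O(Nn)$ binary digits. By \S\ref{SS:programs}, this takes an absolute number of registers and $Cn$ instructions for each $j$. We apply Lemma \ref{L:program} with $y=2^nx$ and $J=n+\lceil\log_2N\rceil$. It gives depth $Cn$ for one iterate, and depth $Cn^2$ for all of them.
\end{Proof}

\begin{Proof}[Proof of Theorem \ref{T:iterates}(iii)]
With the coefficients from \eqref{subdivision}, let $z^j$ be the CPwL vector with the $2N+6$ coordinates
$$
z^j_{\epsilon,i}(x):=\sum_{k\equiv\epsilon\ ({\rm mod}\ 2)}a^j_{k-i}H(2^jx-k),\qquad \epsilon\in\{0,1\},\quad -1\le i\le N+1.
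$$
Suppose that $2^jx=k+t$ with $k\in\Z$ and $t\in[0,1]$. Then the coordinates of $z^j(x)$ include both $(1-t)a^j_l$ and $ta^j_l$ for $k-N\le l\le k+1$. So the product of such an $a_l^j$ with a given affine function of $t$ is a linear function of $z^j(x)$. Its coefficients depend only on the affine function, on $l-k$ and on the parity of $k$.

The vector $z^{j+1}(x)$ involves only the $a^{j+1}_{l'}$ with $2k-N-1\le l'\le2k+3$. By \eqref{subdivision}, these depend only on the $a_l^j$ with $k-N\le l\le k+1$. The same is true of $V^jg(x)=\sum_{i=0}^{N-1}a^j_{k-i}g(t+i)$.

Divide $[0,2]$ into closed intervals $E_\rho$ at the points of $\frac12\Z$ and at the integer shifts of the breakpoints of $g$. Put
$$
\delta^j_\rho(x):=\dist(2^jx,E_\rho+2\Z).
$$
By the above, both $z^{j+1}$ and $V^jg$ are fixed linear functions of $z^j$ wherever $\delta^j_\rho=0$. Given the $\delta_\rho^j$, Lemma \ref{L:place} computes $V^jg$ and then replaces $z^j$ by $z^{j+1}$, with $2N+7$ channels and $C$ layers.

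To supply the $\delta^j_\rho$, we use the polygonal loop of \cite{BG1}. Let $\iota$ be a CPwL homeomorphism from $\R/2\Z$ onto the boundary of $[-1,1]^2$. Every CPwL function of period $2$ has the form $F\circ\iota$, where $F$ is CPwL on $\R^2$; one extends it homogeneously from the boundary of the square. Such an $F$ is a maximum of minima of affine functions \cite{O}. It is thus computed with two extra channels, holding a running minimum and a running maximum. Hence, with absolute width and $C$ layers, we obtain from $\iota(2^jx)$ each $\delta^j_\rho(x)$ as often as needed, and then $\iota(2^{j+1}x)$. The initial vectors $z^0(x)$ and $\iota(x)$ are fixed CPwL functions on $[0,N]$, and are computed from $x$ in the same way, one coordinate at a time.
\end{Proof}

\section{Relation to analytic functions and Weierstrass series}\label{S:converse}

Analytic functions, the Weierstrass function and refinable functions are often listed together as examples for which deep networks are very efficient. Theorem \ref{T:converse} separates them. By Theorem \ref{T:main}(iii), its hypothesis holds for $f=\theta$, however rough the regular function $\phi$ may be. We now show that it fails, at every width, for every nonconstant analytic $f$.

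\medskip
\begin{Proof}[Proof of Theorem \ref{T:converse}]
Let $Q:=W+1$, and take a sequence $\varepsilon_s\to0$. For each $s$, Lemma \ref{L:cover} gives scales $j_1^s<\dots<j_Q^s$ and a union $\mathcal H_s$ of at most $2^{2QWC}$ hyperplanes of $\R^Q$ such that
\begin{equation}\label{near}
\int_0^1\dist\big((f_{j_1^s}(x),\dots,f_{j_Q^s}(x)),\mathcal H_s\big)\,dx\le Q\varepsilon_s.
\end{equation}
We pass to a subsequence along which the number of hyperplanes is constant, each hyperplane either converges or leaves every bounded set, and each gap $j^s_{i+1}-j^s_i$ is either constant or tends to infinity. Let $\mathcal H$ be the union of the limiting hyperplanes.

The constant gaps join the scales into groups, say $t$ of them. The coordinates belonging to the $i$-th group form a vector $F^i(2^jx)$, where $j$ is the first scale of the group and $F^i(y)=(f(2^{n_1}y),\dots,f(2^{n_q}y))$. Here $q$ and the exponents depend on $i$ but not on $s$.

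We apply \eqref{coupling} to the first scales of the groups, with $G\to\infty$ as $s\to\infty$. Since $f$ is uniformly continuous, \eqref{near} shows that for independent $y_i$, uniformly distributed on $[0,2]$, the mean distance from $(F^1(y_1),\dots,F^t(y_t))$ to $\mathcal H_s$ tends to zero. This vector is bounded and depends continuously on the $y_i$. Therefore
\begin{equation}\label{product}
(F^1(y_1),\dots,F^t(y_t))\in\mathcal H\quad\text{for all }y_1,\dots,y_t.
\end{equation}
Suppose that no $F^i$ has its range in a finite union of hyperplanes. Assign each hyperplane of $\mathcal H$ to the last group on which its normal is nonzero. We can then choose $y_1,\dots,y_t$ successively so that $y_i$ violates the equations of all the hyperplanes assigned to group $i$. This contradicts \eqref{product}. So the range of some $F^i$ lies in finitely many hyperplanes, which is \eqref{piecewise}.

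If $f$ is real analytic, then one of the equations \eqref{piecewise} holds at infinitely many points of $[0,2]$, and hence on $\R$. If $f$ is not constant, let $\pi k$ be the least positive frequency in its Fourier series, and let $n_i$ be the least exponent with $u_i\ne0$. The frequency $2^{n_i}\pi k$ then occurs in exactly one term of the equation, which is impossible.
\end{Proof}

For the terms of the classical Weierstrass series, the loss is the full factor $\ell$.

\begin{theorem}
For every $W$ there is a constant $C_W$ such that, on $\Omega=[0,1]$,
$$
D_W\big(\{\cos(2^j\pi x):\ 1\le j\le m\},2^{-\ell}\big)_1\ge m\ell/C_W,\qquad m,\ell\ge C_W.
$$
\end{theorem}
\begin{Proof}
We use Nazarov's form of Tur\'an's lemma \cite{Na}. If $\tau(x)=\sum_{i=1}^sb_ie^{2\pi\mathrm ik_ix}$ with distinct integers $k_i$, and $E\subset[0,1]$ has positive measure, then
$$
\sum_i|b_i|\le(C_0/|E|)^{s-1}\sup_E|\tau|,
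$$
with an absolute constant $C_0$. We apply Lemma \ref{L:cover} with $Q=q=W+1$. On a set of measure at least $1/2$, the vector of the selected readouts is within $2Q2^{-\ell}$ of the vector of the corresponding cosines. A linear combination of $1$ and these cosines has $s\le2W+3$ terms. So each hyperplane contains the vector of readouts only on a part of this set of measure at most $C_W2^{-\ell/(2W+2)}$. It follows that $2QWL/m\ge\ell/(2W+2)-C_W$.
\end{Proof}

\end{document}
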